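# Beyond Rescaled Gradient Descent: Faster Kurdyka–Łojasiewicz Rates in Finite Dimension for General Moduli of Smoothness

Claude

*Autonomous unpublished manuscript*

***Abstract*— Romero, Benosman and Pappas bounded the convergence rate of rescaled gradient descent on σ-smooth functions that satisfy a Kurdyka–Łojasiewicz inequality with desingularizing function φ. We improve this rate, under the same assumptions on the function, in normed spaces of finite dimension $d$. Our algorithm needs only σ, makes at most two value-and-gradient queries per iteration on average, and always obeys the original bound. It also halves a gap of size $r$ in about $m(r)^{d/2}$ iterations, where $m(r)=r\varphi'(r)/\sigma^{-1}(r)$. We prove that the exponent $d/2$ cannot be lowered in general when $d=2$ or $d\ge4$. For a family of moduli on which the original rate is slower than every power of the iteration count, we obtain a polynomial rate with the exact minimax exponent in these dimensions.**

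## I. Introduction

Convergence rates for gradient methods usually combine two inequalities. Smoothness says how much one step gains, and gradient dominance says how much remains to be gained. Romero, Benosman and Pappas [1] treated both in general form, through a modulus of smoothness σ and a Kurdyka–Łojasiewicz (KŁ) inequality with desingularizing function φ. By their most general result [1, Thm. 3], σ-rescaled gradient descent (σ-RGD) reduces the optimality gap from Δ to ε within

$$\left\lceil\int_\varepsilon^\Delta N(r)\,\frac{dr}{r}\right\rceil\ \text{steps},\qquad N(r):=\frac{r}{\sigma^*(1/\varphi'(r))}.\tag{1}$$

At height $r$, a valley of such a function has length at most about $r\varphi'(r)$ and width at least about $\sigma^{-1}(r)$. We call

$$m(r):=\frac{r\varphi'(r)}{\sigma^{-1}(r)}$$

the *aspect ratio*. For $\sigma(t)=Lt^p/p$ and $q=p/(p-1)$, one has $N=qp^{q-1}m^q$. The exponent $q$ blows up as $p\to1$, and for rougher moduli $N$ is not even polynomial in $m$. We ask whether this deterioration is necessary when the dimension is fixed.

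### Related Work

For Lipschitz gradients and power-type φ, the count (1) is optimal among deterministic methods in high dimension [2], [3].

Fixed dimension has mostly been studied for finding $\epsilon$-stationary points, where $1/\epsilon$ plays the role of $m$. Gradient flow trapping [4], [5] searches hypersurfaces and costs $O(m^{d-1})$, which is optimal in the plane [5]. Trapping under Hölder and higher-order smoothness is studied in [6]. For Hölder gradients and $d\ge7$, the randomized lower bound $\Omega(m^{\min\{(d-1)/3,\,q\}})$ is proved in [7].

The closest work is [8]. It uses randomized search and components of low grid vertices, and for Lipschitz gradients in dimension three it achieves the exponent $(\sqrt{13}-1)/2<3/2$ [8, Prop. 42]. We claim no improvement over [8] for Lipschitz gradients. For less smooth functions, we know of no earlier bound below $\min\{N,m^{d-1}\}$.

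We borrow several ideas. Starting from the best of many random points is due to Aldous [9], and $d/2$ is the exponent of discrete local search on grids for $d\ge4$ [10]. Distance penalties with slowly varying slopes appear in [4], [5]. Our planar lower bound follows [4] in using unpredictable paths [11], [12].

### Contributions

- We add an occasional randomized multigrid search to σ-RGD. The resulting algorithm uses function values, unlike σ-RGD, but needs no knowledge of φ or $f^\star$.
- For every σ, φ and norm, it keeps the bound (1) and also satisfies a bound with $m^{d/2}$ in place of $N$, up to a power of the logarithmic quantity Λ defined below (Theorem 1). For Hölder moduli, this beats both $m^q$ and $m^{d-1}$ whenever $3\le d<2q$.
- We prove lower bounds for all randomized algorithms (Theorem 2). They match the exponent $d/2$ in the plane, and approach it as $p\to1$ for every $d\ge4$.
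- We deduce exact minimax exponents for a family of non-Hölder moduli (Corollary 2).

## II. Problem Formulation

Let $(\mathcal X,\|\cdot\|)$ be a real normed space of dimension $d<\infty$. Let $f:\mathcal X\to\mathbb R$ be continuously differentiable with $f^\star=\inf f>-\infty$, and put $\Delta=f(x_0)-f^\star$. A *query* at $x$ returns $f(x)$ and $\nabla f(x)$.

**Definition 1.** Let $\sigma:[0,\infty)\to[0,\infty)$ be convex, differentiable and strictly increasing, with $\sigma(0)=\sigma'(0)=0$. We call $f$ *σ-smooth* if, for all $x,y$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\sigma(\|y-x\|).$$

**Definition 2.** Let φ be continuous, concave and strictly increasing on $[0,\infty)$, and $C^1$ on $(0,\infty)$, with $\varphi(0)=0$. We call $f$ *φ-KŁ* if
$$\varphi'(f(x)-f^\star)\,\|\nabla f(x)\|_*\ge1\quad\text{whenever } f^\star<f(x)\le f(x_0).$$

Write $\sigma^*(g)=\sup_{t\ge0}\{gt-\sigma(t)\}$. The σ-RGD step is $x^+=x-z$, where $z$ maximizes $\langle\nabla f(x),z\rangle-\sigma(\|z\|)$. As in [1], we take this maximum to be attained. Definition 1 gives

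$$f(x^+)\le f(x)-\sigma^*(\|\nabla f(x)\|_*).\tag{2}$$

**Problem 1.** Given only σ, improve on (1), and determine how far it can be improved.

Throughout, $c$ and $C$ denote positive constants that depend only on $d$.

## III. Preliminaries

Fix an Auerbach basis of $\mathcal X$, that is, a basis of unit vectors whose coordinate functionals have norm one. Grids and their closed cells refer to these coordinates. A cell of mesh $h/d$ has diameter at most $h$.

**Lemma 1.** *The ratio $s/\sigma^{-1}(s)$ is nondecreasing and tends to $0$ as $s\to0$. If it exceeds $g/2>0$, then $s>\sigma^*(g/2)$.*

*Proof.* The first claim follows from convexity and $\sigma'(0)=0$. For the second, let $w=\sigma^{-1}(s)$. Then $gt/2-\sigma(t)$ is negative for $t\ge w$, and is at most $gw/2<s$ for $t\le w$. ∎

**Lemma 2.** *If $f$ is σ-smooth and $u$ lies in a cell of diameter at most $h$, then some vertex $v$ of that cell has $f(v)\le f(u)+\sigma(h)$.*

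*Proof.* Since $u$ is a convex combination of the vertices, one of them satisfies $\langle\nabla f(u),v-u\rangle\le0$. ∎

We now define a subroutine $\mathrm{Cycle}(x,s,g)$, which aims to gain $s$ when the slope is at least $g$. Set
$$s_j=2^{-j}s,\quad w_j=\sigma^{-1}(s_j),\quad m_j=\frac{s_j}{gw_j},\quad \lambda_j=\frac{g(j+1)}{2(j+2)},\quad h_j=\frac{w_j}{4(j+2)^2}.$$
Let $J\ge0$ be the first index with $m_J\le1/2$, and let $y_0=x$. Given $y_j$, put
$$f_j(u)=f(u)+\lambda_j\|u-y_j\|.$$
Let $Z_j$ be the set of points of the grid $y_j+(h_j/d)\mathbb Z^d$ whose coordinates are within $9s_j/g$ of those of $y_j$. Two grid points are *neighbors* if each of their coordinates differs by at most two mesh steps.

1. **Sample.** For $j=0,\dots,J-1$, query $n_j=\lceil|Z_j|^{1/2}\rceil$ independent uniform points of $Z_j$. Let $y_{j+1}$ minimize $f_j$ among these points and $y_j$. Call $v\in Z_j$ *low* if $f_j(v)<f_j(y_{j+1})$.
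2. **Step.** Query $z_J=y_J-w_Jv$, where $\|v\|=1$ and $\langle\nabla f(y_J),v\rangle=\|\nabla f(y_J)\|_*$.
3. **Explore.** For $j=J-1,\dots,0$, query the vertices of a cell of the $j$-th grid containing $z_{j+1}$. Then repeatedly query the neighbors of every new low point found. Let $z_j$ minimize $f$ among $z_{j+1}$ and these low points.

The output is the queried point with the least value of $f$. Define
$$H(s,g)=2+2\cdot5^d\sum_{j<J}n_j,$$
which is known before the cycle is run. Since $|Z_j|\le(73d(j+2)^2m_j)^d$ for $j<J$,

$$H(s,g)\le2+C\sum_{j<J}(j+2)^dm_j^{d/2}.\tag{3}$$

Our algorithm, *σ-multigrid descent* (σ-MGD), proceeds as follows. At $x_k$, let $G=\|\nabla f(x_k)\|_*$, and stop if $G=0$. Query the σ-RGD point $x_k^+$. Then select at most one pair of integers $a,b\ge0$, choosing $(a,b)$ with probability

$$\frac1{(a+b+2)^3H(s,g)},\qquad\text{where } s=\frac{2^a\sigma^*(G)}{12},\quad g=2^{-b}G.\tag{4}$$

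This is possible because $\sum_{a,b\ge0}(a+b+2)^{-3}<1$. If a pair is selected, run $\mathrm{Cycle}(x_k,s,g)$. Let $x_{k+1}$ be the best point queried in this iteration.

## IV. Main Results

We begin with a descent lemma for a whole cycle.

**Proposition 1.** *$\mathrm{Cycle}(x,s,g)$ makes at most $H(s,g)$ queries in expectation. If $f$ is σ-smooth and $\|\nabla f\|_*\ge g$ on $\{f(x)-3s\le f\le f(x)\}$, then its output always has value at most $f(x)-s$.*

*Proof.* By symmetry, a fresh uniform point of $Z_j$ is strictly better than all $n_j$ samples with probability at most $1/(n_j+1)$. The expected number of low points is therefore at most $n_j$. Level $j$ costs at most $n_j+2^d+5^dn_j$ queries in expectation, which proves the first claim.

Suppose the second claim fails. Since $f(y_{j+1})\le f_j(y_{j+1})\le f(y_j)$, we then have $f(x)-s<f(y_j)\le f(x)$ for all $j$. We prove by downward induction that

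$$f_j(z_j)\le f(y_j)\quad\text{and}\quad f(z_j)\le f(y_j)-s_j.\tag{5}$$

The case $j=0$ is the desired contradiction.

For $j=J$, smoothness and $s_J\le gw_J/2$ give $f(z_J)\le f(y_J)-gw_J/2$, which implies (5).

Let $j<J$ and $z=z_{j+1}$. Note that $\lambda_j/\lambda_{j+1}=1-(j+2)^{-2}$. Average the two inequalities (5) at level $j+1$ with weights $\lambda_j/\lambda_{j+1}$ and $(j+2)^{-2}$. The triangle inequality then gives

$$f_j(z)\le f_j(y_{j+1})-\eta_j,\qquad\eta_j:=\frac{s_j}{2(j+2)^2}.\tag{6}$$

So every candidate for $z_j$ satisfies the first inequality in (5). For the second, we may assume $f(z)>f(y_j)-s_j$. Let $\mathcal C$ be the connected component of $z$ in
$$\{u:\ f_j(u)\le f_j(z),\ \ f(u)\ge f(y_j)-2s_j\}.$$
Since $\lambda_j\ge g/4$, the set $\mathcal C$ is compact and lies within distance $8s_j/g$ of $y_j$. The gradient has norm at least $g>\lambda_j$ on $\mathcal C$. A minimizer $u^*$ of $f_j$ on $\mathcal C$ must satisfy $f(u^*)=f(y_j)-2s_j$. Otherwise, a short steepest-descent segment from $u^*$ would stay in $\mathcal C$ and decrease $f_j$.

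Convexity gives $\sigma(h_j)\le\eta_j/2$, and $m_j>1/2$ gives $\lambda_jh_j<\eta_j/2$ and $h_j<s_j/g$. By (6), for each $u\in\mathcal C$ and each cell containing $u$, the vertex supplied by Lemma 2 lies in $Z_j$ and is low.

Because $\mathcal C$ is connected, any two cells meeting it are joined by a chain of intersecting cells that meet it. Vertices of intersecting cells are neighbors, so the exploration finds all low vertices of these cells. One of them has value at most $f(u^*)+\sigma(h_j)\le f(y_j)-s_j$. ∎

### A. Rate for σ-MGD

Define
$$\Lambda(r)=\ln\left(e+\frac{r}{\sigma^*(1/(4\varphi'(r)))}\right),$$
which is $\ln(e+N(r))$ computed for $4\varphi$.

**Theorem 1.** *Let $f$ be σ-smooth and φ-KŁ, and let $0<\varepsilon<\Delta$. Let $T_\varepsilon$ be the first $k$ at which σ-MGD has $f(x_k)-f^\star\le\varepsilon$. Then $T_\varepsilon$ never exceeds (1), and*

$$\mathbb E\,T_\varepsilon\le C\int_{\varepsilon/4}^{\Delta}(1+m(r))^{d/2}\,\Lambda(r)^{d+4}\,\frac{dr}{r}.\tag{7}$$

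*The expected number of queries up to time $T_\varepsilon$ is at most $1+2\,\mathbb E\,T_\varepsilon$.*

*Proof.* By (4) and Proposition 1, each iteration costs at most two queries in conditional expectation. This proves the last claim.

Let $\delta_k=f(x_k)-f^\star$. By (2), $\delta_{k+1}\le\delta_k-\sigma^*(1/\varphi'(\delta_k))$. Since $\sigma^*(1/\varphi')$ is nondecreasing, $\int_{\delta_{k+1}}^{\delta_k}N(r)\,dr/r\ge1$. Summing gives (1).

For (7), fix $\rho=2^{i-1}\varepsilon$ with $i\ge0$ and $2\rho<\Delta$. Suppose $2\rho<\delta_k\le4\rho$. Then $G\ge1/\varphi'(\rho)$, and $\sigma^*(G)\le4\rho$ by (2). Hence some pair $(a,b)$ in (4) gives
$$\frac\rho6<s\le\frac\rho3,\qquad\frac1{2\varphi'(\rho)}<g\le\frac1{\varphi'(\rho)}.$$
Since $\delta_k-3s>\rho$, Proposition 1 applies. Selecting this pair thus gains more than $\rho/6$, which can happen at most 12 times while the gap is in $(2\rho,4\rho]$.

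Convexity gives $2^b\sigma^*(g)\le\sigma^*(G)$, so $2^{a+b}\le4\rho/\sigma^*(g)$ and $a+b+2\le C\Lambda(\rho)$. Lemma 1 gives $J\le C\Lambda(\rho)$ and $m_j\le2m(\rho)$. By (3) and (4), the expected number of iterations with gap in $(2\rho,4\rho]$ is at most
$$C(1+m(\rho))^{d/2}\Lambda(\rho)^{d+4}.$$
For $r\in[\rho/2,\rho]$, we have $m(r)\ge m(\rho)/2$ and $\Lambda(r)\ge\Lambda(\rho)/2$. The last display is therefore at most a constant times the integral in (7) over $[\rho/2,\rho]$. Summing over $i$ finishes the proof. ∎

**Corollary 1.** *If $\sigma(t)=Lt^p/p$ with $1<p\le2$, then $\Lambda^{d+4}$ in (7) can be replaced by $\ln^3(e+m)$, with a constant depending on $d$ and $p$. In particular, if $N\equiv\kappa\ge2$, then*
$$\mathbb E\,T_\varepsilon=O\big(\kappa^{d/(2q)}\ln^3\kappa\,\ln(4\Delta/\varepsilon)\big),$$
*whereas (1) equals $\lceil\kappa\ln(\Delta/\varepsilon)\rceil$.*

*Proof.* Here $m_j=2^{-j/q}m_0$, so (3) is $O(1+m_0^{d/2})$. Also $\Lambda=O(\ln(e+m))$. Use these bounds in the preceding proof. ∎

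**Example 1.** For a $\frac14$-Hölder gradient in dimension four, (1) charges $m^5$ steps per halving of the gap, and searching a hypersurface costs $m^3$. The cost of σ-MGD is $O(m^2\ln^3m)$.

### B. Optimality of the Exponent

From now on, $\mathcal X$ is Euclidean $\mathbb R^d$ and $x_0=0$. Let $\mathcal Q(\Delta)$ be the least budget with which some randomized algorithm queries a point of gap at most $\Delta/2$, with probability at least $1/2$, on every σ-smooth φ-KŁ function of initial gap Δ. The algorithm may know σ, φ and $f^\star$.

**Theorem 2.** *Let $1<p\le2$. Suppose that $\sigma(t)/t^p$ is nonincreasing on $(0,\sigma^{-1}(\Delta)]$ and that $s^{1-1/p}\varphi'(s)$ is nonincreasing on $(0,\Delta]$. Write $m=m(\Delta)$.*

1. *If $d\ge2$ and $m\ge C$, then $\mathcal Q(\Delta)\ge c\,m/\ln^2m$.*
2. *If $d\ge4$ and $0<b<d/2$, there are $\bar p>1$ and $\bar m$, depending only on $d$ and $b$, such that $\mathcal Q(\Delta)\ge m^b$ whenever $p\le\bar p$ and $m\ge\bar m$.*

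The proof occupies the next two subsections. We first record a consequence.

**Corollary 2.** *Let $d=2$ or $d\ge4$, and let $\varphi(s)=s^\theta$ with $0<\theta<1$. Suppose that, as $t\to0$, we have $t\sigma'(t)/\sigma(t)\to1$ and $\sigma(t)/t=o(\ln^{-k}(1/t))$ for every $k$. For fixed Δ, the minimax number of queries needed to reach gap ε from gap at most Δ, with probability $1/2$, is*
$$\varepsilon^{-(1-\theta)d/2+o(1)},$$
*and σ-MGD attains it.*

*Proof.* The first condition gives $\sigma^{-1}(r)=r^{1+o(1)}$, so $m(r)=r^{-(1-\theta)+o(1)}$. The second gives $\sigma^*(g)\ge gt/2$ at $t=\exp(-(2/g)^{1/k})$ for small $g$, so $\Lambda(r)=r^{-o(1)}$. Theorem 1 and Markov's inequality give the upper bound.

For each $p\in(1,\min\{2,1/\theta\}]$, the hypotheses of Theorem 2 hold at initial gap $2\varepsilon$ once ε is small. This gives the lower bound. ∎

**Example 2.** Corollary 2 covers $\sigma(t)=t\exp(-\sqrt{\ln(1/t)})$ near zero. For this modulus, the count (1) is $\exp(\Theta(\ln^2(1/\varepsilon)))$.

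### C. Hard Landscapes

We construct a narrow descending trench that passes through nested rooms. Each room is thin enough to be hard to find, yet has enough possible exits to hide where the trench leaves it.

Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$, call $t$ time, and let $|y|$ be the maximum norm. Let $M$ be large. The trench follows a continuous piecewise linear path $S$, with $S=0$ on $(-\infty,1]$ and $S'\in[0,1]^{d-1}$. On $[2,\infty)$, its velocity is a single uniform vector in $[0,1]^{d-1}$.

A *room* with opening time $t_0$, height η and center $o=S(t_0)$ is a function
$$R=t-2t_0+\eta+M\max\{0,\omega_1,\omega_2,\dots\}.$$
We call $t-2t_0+\eta$ its *floor*. Its affine *faces* ω always include

$$\pm(y_i-o_i)-2(t-t_0)-\frac{\eta}{2M},\qquad1\le i\le d-1.\tag{8}$$

The *root* room has $t_0=0$, $\eta=1$, no other faces, and exit time $t_1=\infty$. All random choices below are independent, with times drawn as offsets.

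**Landscape I ($d=2$).** Here $M$ is a power of two and the root is the only room. For $0\le k<M$, the velocity on $[1+k/M,1+(k+1)/M)$ is the average of $V_{j,\lfloor k/2^j\rfloor}$ over $0\le j\le\log_2M$. The $V_{j,l}$ are uniform on $[0,1]$.

**Landscape II ($d\ge4$).** Fix an integer $D\ge d$, and set
$$K=\big\lfloor M^{\frac{d}{2(D+d)}}\big\rfloor\le M^{1/4},\qquad\alpha=M^{-\frac{d-2}{2(d-1)}}\in[M^{-1/2},M^{-1/3}].$$
The root has depth zero. For each room of depth less than $D$, cut $[t_0+\eta,t_0+2\eta]$ into $K$ equal *stages*. A stage $[a,a+\ell]$ carries a child room with:

- height $\eta=\ell/M^2$;
- opening time $t_0$ uniform in $a+[\ell/4,\ell/2]$;
- exit time $t_1$ uniform in $t_0+[\alpha\ell,2\alpha\ell]$.

Its parent thus has height $K\ell$. Besides (8), the child has the faces

$$\pm(y_1-o_1)-\frac\ell M,\qquad\pm(y_i-o_i)-2\alpha\ell\ \ (i\ge2),\qquad t-t_0-3\alpha\ell.\tag{9}$$

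We call $y_1-o_1-\ell/M$ its *exit face*. Within the stage, the velocity of $S$ is:

- a uniform $V\in[0,1]^{d-1}$ on $[a,a+\ell/4]$;
- a uniform $W\in\{0\}\times[0,1]^{d-2}$ on $[t_0+2\eta,t_0+\alpha\ell]$;
- $(1,0,\dots,0)$ on $[t_1,a+\ell]$.

It is zero wherever neither this stage nor a descendant specifies it.

**Smoothing.** Let ζ be $1/100$ of the smallest room height. Let $\tilde S$ be the convolution of $S$ with a fixed smooth probability kernel rescaled to $[0,\zeta/M]$. Then $|\tilde S-S|\le\zeta/M$, and $\tilde S(t),\tilde S'(t)$ depend only on $S$ up to time $t$. The trench is
$$\Gamma(t,y)=-t+M|y-\tilde S(t)|.$$
Let $F_0$ be the minimum of Γ and all rooms. Each of these functions is a maximum of smooth *pieces*: $-t\pm M(y_i-\tilde S_i(t))$ for Γ, and the floor and the floor plus $M\omega$ for a room.

Add to each piece an independent random constant with a fixed smooth density rescaled to $[-\zeta,\zeta]$. Let $F$ be the expectation, over these constants only, of the resulting minimum of maxima. Then $|F-F_0|\le\zeta$.

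Call Γ or a room *active* at $x$ if it is within $2\zeta$ of $F_0(x)$. Call a piece active if its function is active and the piece is within $2\zeta$ of that function. Only active pieces can attain the perturbed value. Hence $\nabla F(x)$ is a convex combination of their gradients, and deleting inactive functions does not change $F$ near $x$.

Suppose there are $P$ pieces. As a function of their values, $F$ is the mollification of a Lipschitz function, with second partial derivatives $O(1/\zeta)$. Also $|\tilde S''|\le CM/\zeta$. Therefore

$$\|\nabla F\|\le CM,\qquad\|\nabla^2F\|\le CP^2M^2/\zeta\le CM^\gamma,\tag{10}$$

where $\gamma=2$ in Landscape I, and $\gamma\ge2$ depends only on $d$ and $D$ in Landscape II.

**Lemma 3.** *For large $M$, the following hold at every $(t,y)$.*

*(a) If $t\le t_0$ for a room $R$, then $R>\Gamma+2\zeta$. Every room is at least $-2$ everywhere.*

*(b) If a non-root room is active, then no face piece of its ancestors is active, and*
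$$t_0<t\le t_0+4\alpha\ell,\qquad|y_1-o_1|\le7K\ell/M,\qquad|y_i-o_i|\le3\alpha\ell\ \ (i\ge2).$$

*(c) If Γ is active and $t_0+\eta\le t\le t_1$ for some room, then $|y-S(t)|\le4(t-t_0)/M$.*

*(d) $\|\nabla F\|\ge1/(3\sqrt d)$.*

*Proof.* (a) For $t\le t_0$, the faces (8) and $|S(t)-o|\le t_0-t$ give
$$R-\Gamma\ge\eta/2-\zeta+(M-2)(t_0-t)>2\zeta.$$
In this case $R\ge-t\ge-2$. For $t\ge t_0$, the floor is at least $-t_0\ge-2$.

(b) Let $B$ be a child of $A$. Their centers differ by at most $\eta_A$, and $t_0^B-t_0^A\in[\eta_A,2\eta_A]$. So the floor of $A$ exceeds that of $B$ by at most $5\eta_A$. By (8) and (9), each face of $A$ has a parallel face of $B$ that exceeds it by at least $\eta_A$. Each face piece of $A$ is therefore exceeded by at least $\eta_A$ by the parallel piece of $B$. Iterating along the ancestors proves the first claim.

If $B$ is active, the same comparison shows that $A$ equals its floor. Every face of $B$ is then at most $6\eta_A/M=6K\ell/M$. The bounds follow from (9), part (a), and $6K/M\le\alpha$.

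(c) Put $u=t-t_0$. The floor is at most $-t+3u$. We have $|S(t)-o|\le u$. For a non-root room, we also have $u\le2\alpha\ell$, $|S_1(t)-o_1|\le\eta$, and $|S_i(t)-o_i|\le\alpha\ell$ for $i\ge2$.

Substituting in (8) and (9) gives $\omega(t,\tilde S(t))\le-4u/M$ for every face. Thus every face piece is at most $\Gamma-u<\Gamma-2\zeta$. Since Γ is active, the floor must be at least $\Gamma-2\zeta$. Hence $M|y-S(t)|\le3u+3\zeta\le4u$.

(d) It suffices to find a vector $v$, with entries in $[-3,3]$, along which every active piece has derivative at least $1$. If no room is active, take $v=-(1,\tilde S'(t))$.

Otherwise, (a) shows that an active room is at least $-t+\eta$, so $M|y-\tilde S(t)|\ge98\zeta$. Call a piece *outward* if it contains a term $\pm My_i$ and $\pm(y_i-\tilde S_i(t))>0$ with the same sign. Every active piece of Γ is then outward.

An active face has $\omega(t,y)\ge-2\zeta/M$. If it involves $y$, its piece is therefore outward whenever $\omega(t,\tilde S(t))<-2\zeta/M$. By (a), (b) and the definition of $S$, this last inequality holds for all faces involving $y$ of an active room, except possibly its exit face.

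If all active pieces involving $y$ are outward, take $v=(1,3\,\mathrm{sign}(y-\tilde S(t)))$. These pieces have derivative at least $M-1$, and the others have derivative at least $1$.

In the remaining case, the exit face of some room $B$ is active and $\tilde S_1(t)-o_1\ge(\ell-2\zeta)/M$. This forces $t\ge t_1+\zeta/M$, so $\tilde S_1'(t)=1$. By (b), the only other active rooms are ancestors of $B$, and only their floors are active. The other faces of $B$ involving $y_1$ are inactive, because $y_1>o_1$ and $t-t_0\ge\alpha\ell$.

Keep the preceding $v$, but change its $y_1$-entry. Use $1/2$ if the piece $-t-M(y_1-\tilde S_1(t))$ is active, and $3$ otherwise. Every active piece involving $y_1$ then has derivative at least $M/2-1$. ∎

**Lemma 4.** *Assume the hypotheses of Theorem 2 and $m(\Delta)\ge CM'$, where $M'=M^{1+(\gamma-2)(p-1)}$. Then each landscape yields a σ-smooth φ-KŁ function $f$ of initial gap Δ. A query to $f$ is simulated by one query to $F$, and halving the gap requires a query with $F\le-2.3$.*

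*Proof.* Let $\Psi(s)=0$ for $s\le0$, $\Psi(s)=s^p$ on $[0,1]$, and $\Psi(s)=1+p(s-1)$ for $s\ge1$. Define
$$\xi=\frac{\Delta\varphi'(\Delta)}{24\sqrt d},\qquad f(x)=\Delta\,\Psi\Big(1+\frac{F(x/\xi)-F(0)}8\Big).$$
By Lemma 3(a), $F(0)$ is deterministic and $|F(0)|\le\zeta$. Since $\inf F=-\infty$, we have $f^\star=0$ and $f(0)=\Delta$. Moreover, $f\le\Delta/2$ forces $F\le F(0)-8(1-2^{-1/2})<-2.3$.

For $0<f\le\Delta$, Lemma 3(d) and the hypothesis on φ give
$$\|\nabla f\|\ge\frac{(f/\Delta)^{1-1/p}}{\varphi'(\Delta)}\ge\frac1{\varphi'(f)}.$$

For smoothness, put $u=\|x-x'\|/\xi$. From (10) and $|\Psi'(s)-\Psi'(s')|\le2\min\{1,|s-s'|\}^{p-1}$, we get
$$\|\nabla f(x)-\nabla f(x')\|\le C\frac{\Delta M}{\xi}\min\{1,M^{\gamma-1}u\}^{p-1}.$$
The first-order Taylor remainder is thus at most $\Delta\min\{CM'u,(CM'u)^p\}$. With $w=\sigma^{-1}(\Delta)$, convexity and the hypothesis on σ give $\sigma(t)\ge\Delta\min\{t/w,(t/w)^p\}$. So $f$ is σ-smooth once $\xi/w\ge CM'$, and $\xi/w=m(\Delta)/(24\sqrt d)$. ∎

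### D. Proof of Theorem 2

By averaging over the algorithm's randomness, it suffices to consider deterministic algorithms against a random landscape.

*Proof of part 1.* Adding dummy variables reduces the claim to $d=2$. Use Landscape I with the largest $M$ allowed by Lemma 4, so that $M\ge cm$.

Call a query $(t,y)$ with $t>1$ a *hit* if $|y-S(t)|\le4t/M$. By Lemma 3(c), a query that is not a hit receives an answer that does not depend on the path. Success requires a hit with $t>2$.

Give a query the index $\nu=\lceil M(\min\{t,2\}-1)\rceil$. Let $\mathcal V_n$ consist of the $V_{j,l}$ with $l2^j<n$, which determine $S$ up to time $1+n/M$. We claim that, with $\beta=C\ln M$,

$$\mathbb P(\text{hit}\mid\mathcal V_n)\le\frac\beta{\nu-n}\qquad(\nu>n).\tag{11}$$

This is trivial if $\nu-n=1$. If $t>3$, the final velocity gives the bound $24/M$. Otherwise, the complete steps between $1+n/M$ and $\min\{t,2\}$ contain a dyadic block of at least $(\nu-n)/8$ steps. Its variable shifts $S(t)$ uniformly over an interval of length at least $c(\nu-n)/(M\ln M)$. A hit confines $S(t)$ to an interval of length $24/M$, which proves (11).

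Maintain a counter $n$, initially zero. After each query, do the following.

1. If the query is a hit with $\nu>n$, set $n=\nu$.
2. While $n<M$ and $\sum\beta/(\nu_l-n)>1/2$, increase $n$ by one. The sum is over past queries with $\nu_l>n$.
3. Reveal $\mathcal V_n$, and stop if $n=M$.

While $n<M$, conditioning on the history is the same as conditioning on $\mathcal V_n$ and on the event that all past queries with $\nu_l>n$ missed. By (11) and step 2, this event has probability at least $1/2$ given $\mathcal V_n$. So step 1 increases $n$ by at most $2\beta$ per query in expectation.

Over $T$ queries, step 2 makes at most $2\beta T(1+\ln M)$ increments, because each query contributes at most $\beta(1+\ln M)$ to the sums over all $n$. Success forces $n=M$. Therefore
$$M\,\mathbb P(\text{success})\le2\beta T(2+\ln M),$$
which proves part 1. ∎

*Proof of part 2.* Use Landscape II, and divide $[1,\infty)$ into *phases*. Each stage has an entry phase $[a,t_0+\eta]$ with variables $(V,t_0)$, and an exit phase $[t_0+2\eta,a+\ell]$ with variables $(W,t_1)$. At depth $D$, the exit phase starts at $t_0+\eta$ instead. The root has only the exit phase $[2,\infty)$. Number the phases in time order. There are more than $K^D$ of them.

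Let $\mathcal O_i$ be the oracle that answers like $F$, except that it omits all rooms entered after phase $i$, and omits Γ at times after phase $i$. It depends only on the variables of the first $i$ phases. We claim that, for each fixed $(t,y)$ and conditionally on the first $i-1$ phases,

$$\mathbb P(\mathcal O_i\text{ and }F\text{ answer differently})\le CDK^{d-1}M^{-d/2}.\tag{12}$$

A difference requires an omitted function to be active. We will use
$$\frac{\alpha^{d-1}}M=(\alpha M)^{-(d-1)}=M^{-d/2},\qquad M^{-(d-2)}\le M^{-d/2}.$$

*An omitted room.* At each depth, at most one stage contains $t$ in its interior, and which one is determined by opening times at smaller depths. If its room is omitted, then $t_0$ and $o$ are conditionally independent and uniform on an interval and a cube of side $\ell/4$. By Lemma 3(b), the room is active with probability at most
$$C\alpha\cdot\frac KM\cdot\alpha^{d-2}=CKM^{-d/2}.$$
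We sum this over the $D$ depths.

*The omitted trench.* Condition also on all opening times. This fixes the phase containing $t$, whose number is at least $i+1$. The remaining variables of that phase and of the preceding one are thus still independent and uniform.

A completed phase of a stage of length $\ell'$ adds to $S$ an independent displacement, uniform on a box with sides at least $\alpha\ell'/2$. Let $\ell,\eta,t_0,t_1$ refer to the room of the phase containing $t$, and suppose Γ is active. For a non-root room, Lemma 3(c) applied to its parent gives

$$|y-S(t)|\le8K\ell/M.\tag{13}$$

There are four possibilities.

- *Entry phase.* The preceding phase has $\ell'\ge\ell$. So (13) has probability at most $(CK/(\alpha M))^{d-1}$.
- *Exit phase, $t\le t_0+3\eta$.* Lemma 3(c) gives $|y-S(t)|\le12\eta/M$. The preceding phase has $\ell'\ge\eta/K$, so the same bound holds.
- *Exit phase, $t_0+3\eta<t\le t_1$.* The velocity $W$, or the final velocity for the root, has acted for time at least $(t-t_0)/4$. Lemma 3(c), used in coordinates $2,\dots,d-1$, gives probability at most $(C/M)^{d-2}$.
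- *Exit phase, $t>t_1$.* Now (13) confines $t_1$ to an interval of length $16K\ell/M$ and $W$ to a cube of side $CK/(\alpha M)$. The probability is at most $(CK/(\alpha M))^{d-1}$.

Adding these bounds proves (12).

Run the algorithm for $K^D$ queries, answering query $i$ by $\mathcal O_i$. Query $i$ depends only on the first $i-1$ phases. By (12), this run differs from the true run with probability at most
$$CDK^{D+d-1}M^{-d/2}\le CD/K<1/2$$
for large $M$. By Lemma 3(a), all its answers have value at least $-2-\zeta>-2.3$. Lemma 4 therefore gives $\mathcal Q(\Delta)>K^D$.

Finally, choose $D$, and then $\bar p>1$, such that
$$\frac d2\cdot\frac D{D+d}>b\,\big(1+(\gamma-2)(\bar p-1)\big).$$
With the largest $M$ allowed by Lemma 4, we get $K^D\ge m^b$ for all large $m$. ∎

## V. Conclusion and Future Work

In finite dimension, the rate of [1] can be improved without further assumptions on $f$, provided function values are available. The cost of halving the gap falls from $N$ to $\min\{N,m^{d/2}\}$, up to a power of Λ and a constant depending on $d$. For $d=2$ and $d\ge4$, no smaller power of $m$ works for all Hölder moduli, and $d/2$ is the exact exponent for the moduli of Corollary 2.

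We have not determined the best exponent in dimension three, nor for a fixed Hölder exponent when $d\ge3$. The result of [8] shows that it can be smaller than $d/2$. Our constant also grows like $d^{O(d)}$, so the gain is relevant to low-dimensional, badly conditioned problems. It remains open how much of it survives with a gradient-only oracle.
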